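# Two-Stage Non-submodular Maximization by Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Liu, Li and Zhang state an approximation ratio for two-stage maximization under a matroid constraint, in terms of the curvature and the generic submodularity ratio $\gamma$. They subtract a modular function from each objective and assert that the residual is $\gamma$-submodular. Given this property, we derive their exact ratio from one exchange lemma and a short induction, with no potential function. The property does not follow from their hypotheses, however. Without it the ratio is false for their algorithm and, unless P = NP, for every deterministic polynomial-time algorithm in the value oracle model. Our induction also gives guarantees for all instances, including the optimal one at curvature zero.

**Keywords:** Two-stage maximization · Matroid constraint · Curvature · Generic submodularity ratio

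## 1 Introduction

A set function is submodular if its marginal values decrease as the set grows. For a monotone submodular function and a cardinality constraint, the greedy algorithm has ratio $1-1/e$ [13], and a better ratio when the curvature is bounded [6].

In the two-stage problem of Balkanski et al. [2], one first keeps a set $S$ of $k$ elements. Each of the functions $f_1,\dots,f_m$ then takes its best feasible subset of $S$, and the total value is $F(S)$. Stan et al. [14] obtained the ratio $(1-e^{-2})/2$ by a replacement greedy algorithm. Tang [17] gives a compact form of their exchange argument for cardinality constraints, and Li et al. [12] treat submodular objectives of bounded curvature.

For objectives with generic submodularity ratio $\gamma$ and curvature $\alpha$, Chang et al. [5, Theorem 2] state the guarantee

$$F(S)\ge\Big[\big(1-(1-\alpha)\gamma\big)\,c(\gamma)+(1-\alpha)\gamma\,(1-e^{-1})\Big]\,OPT,\tag{1.1}$$

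where

$$c(\gamma)=\frac{\gamma}{\gamma+1/\gamma}\big(1-e^{-(\gamma+1/\gamma)}\big).$$

We read this as a claim about efficient algorithms, since exhaustive search satisfies it trivially. Their derivation rests on the following assertion in [5, Sect. 2].

> **(R)** Each residual $g_i(T)=f_i(T)-(1-\alpha)\sum_{v\in T}f_i(v)$ is $\gamma$-submodular.

This holds when $\gamma=1$ or $\alpha=1$, but not in general. On two elements, the function with values $0,1,1,3$ has $\gamma=1/2$ and $\alpha=0$. Its residual has values $0,0,0,1$, and hence ratio zero.

We prove both theorems of [5] under (R), with the same constants and for every $k$. **We do not prove (1.1) without (R), because it is then false**, as Example 1 and Theorem 3 show. Corollary 1 gives the guarantees we obtain without (R). These remarks concern the proceedings paper [5].

The analysis in [5] introduces a time-dependent potential and several gain operators, and combines three lemmas stated without proof. We instead prove a statement about all pairs $(g,\ell)$ of a $\gamma$-submodular and a modular function. This class is closed under rescaling each part, so the last greedy step reduces the claim to the same claim with one step fewer.

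The simplification lies in this analysis, and the ingredients are known. The exchange estimate adapts [14], and the removal of a modular part comes from Sviridenko et al. [15]. Unrolling our recursion gives the algorithm of [5], whose changing weights go back to Feldman [9] and Harshaw et al. [11].

Section 2 fixes notation. Section 3 contains the algorithm, its analysis and the negative results, and Sect. 4 concludes.

## 2 Preliminaries

Let $V$ be a finite set with a fixed linear order, and let $X_{<v}$ be the set of elements of $X$ preceding $v$. We write $X+v$ for $X\cup\{v\}$, $X-v$ for $X\setminus\{v\}$, and $f(v|X)=f(X+v)-f(X)$. All objectives are monotone and vanish on $\emptyset$.

**Definition 1 ([3,10]).** Let $\gamma\in(0,1]$ and $\alpha\in[0,1]$. A function $f$ is *$\gamma$-submodular* if $f(v|X)\ge\gamma f(v|Y)$ whenever $X\subseteq Y$ and $v\notin Y$. It has *curvature at most $\alpha$* if $f(v|Y)\ge(1-\alpha)f(v|X)$ for all such $X,Y,v$. It is *modular* if $f(X)=\sum_{v\in X}f(v)$.

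The first inequality also holds for $v\in Y$, where its right side is zero. It implies

$$\sum_{v\in X}f(v)\ge\gamma\sum_{v\in X}f(v|X_{<v})=\gamma f(X).\tag{$*$}$$

Let $f_1,\dots,f_m$ be $\gamma$-submodular with curvature at most $\alpha$, and let $1\le k\le|V|$. Fix a matroid on $V$, and let $\mathcal I(S)$ be the family of independent subsets of $S$. The functions and the matroid are given by oracles, and $\gamma,\alpha$ are known. The problem is to maximize

$$F(S)=\sum_{i=1}^m\max_{T\in\mathcal I(S)}f_i(T)\quad\text{subject to }|S|\le k.\tag{2.1}$$

Its optimal value is $OPT$. Since $F$ is monotone, any solution can be padded to size $k$.

We use a standard exchange property (cf. Brualdi [4]) and include its proof.

**Proposition 1.** *Let $T$ and $O$ be independent. There are pairwise disjoint sets $\pi(v)\subseteq T$ for $v\in O$, each of size at most one, such that $(T\setminus\pi(v))+v$ is independent.*

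*Proof.* Put $\pi(v)=\{v\}$ if $v\in T$, and $\pi(v)=\emptyset$ if $v\notin T$ and $T+v$ is independent. For each remaining $v$, let $C_v$ be the unique circuit in $T+v$. Given a set $A$ of remaining elements, put $B=\bigcup_{v\in A}(C_v\setminus O)$. The independent set $A\cup(O\cap T)$ is spanned by $B\cup(O\cap T)$, so $|A|\le|B|$. By Hall's theorem the sets $C_v\setminus O$ have distinct representatives, which we take as the $\pi(v)$. ∎

## 3 Problem (2.1) Under a Matroid Constraint

We first treat objectives $g_i+\ell_i$, where $g_i$ is monotone and $\gamma$-submodular and $\ell_i$ is nonnegative and modular. Put

$$\lambda=\gamma+\frac1\gamma,\qquad p=\max\Big\{0,\,1-\frac\lambda k\Big\},\qquad q=1-\frac1k.$$

### 3.1 Algorithm

For an independent set $T$, let $N(T,v)$ consist of the independent sets obtained from $T+v$ by deleting at most one element. In particular $T\in N(T,v)$. We write $g=(g_i)$ and $\ell=(\ell_i)$.

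> **Algorithm 1.** $\mathrm{Greedy}(j;g,\ell)$
>
> 1. If $j=0$, return $S=T_1=\dots=T_m=\emptyset$.
> 2. Let $(S,T_1,\dots,T_m)=\mathrm{Greedy}(j-1;\,pg,\,q\ell)$.
> 3. Choose $v\in V$ and $T_i'\in N(T_i,v)$ to maximize $\sum_i(g_i+\ell_i)(T_i')$.
> 4. Return $(S+v,T_1',\dots,T_m')$.

We call the algorithm with $j=k$, keeping $p$ and $q$ fixed throughout. Its output satisfies $|S|\le k$ and $T_i\in\mathcal I(S)$. For fixed $v$, Step 3 separates over $i$, so $O(mk^2|V|)$ oracle calls suffice in total. Round $j$ works with $p^{k-j}g_i+q^{k-j}\ell_i$, which for $k\ge\lambda$ is the rule of [5].

### 3.2 Theoretical Analysis

Fix any set $S^*$ of size $k$. The only lemma concerns a single pair $(g_i,\ell_i)$, so we drop the index.

**Lemma 1.** *Let $T$ be independent and $O\in\mathcal I(S^*)$. There are sets $T^v\in N(T,v)$ such that, for uniformly random $v\in S^*$,*

$$\mathbb E\,g(T^v)\ge p\,g(T)+\frac\gamma k\,g(O),\qquad \mathbb E\,\ell(T^v)\ge q\,\ell(T)+\frac1k\,\ell(O).$$

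*Proof.* Let $T^v=(T\setminus\pi(v))+v$ for $v\in O$, and $T^v=T$ otherwise. Over the $k$ choices of $v$, each element of $O$ is inserted once and each element of $T$ is deleted at most once. This proves the claim for $\ell$.

For $g$, deleting $y$ loses $g(y|T-y)\le\gamma^{-1}g(y|T_{<y})$. Inserting $v$ afterwards gains $g(v|T\setminus\pi(v))\ge\gamma\,g(v|T\cup O_{<v})$. Summing these bounds gives

$$\sum_{v\in S^*}\big(g(T^v)-g(T)\big)\ge\gamma\big(g(T\cup O)-g(T)\big)-\frac{g(T)}\gamma\ge\gamma g(O)-\lambda g(T).$$

This is the claim if $k\ge\lambda$. Otherwise $p=0$, and $\sum_{v\in S^*}g(T^v)\ge\sum_{v\in O}g(v)\ge\gamma g(O)$ by monotonicity and $(*)$. ∎

The next result is Theorem 1 of [5], with the assumption on $g_i$ made explicit.

**Theorem 1.** *Let each $g_i$ be monotone and $\gamma$-submodular, and each $\ell_i$ nonnegative and modular. For any $T_1^*,\dots,T_m^*\in\mathcal I(S^*)$, the output of $\mathrm{Greedy}(k;g,\ell)$ satisfies*

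$$\sum_{i=1}^m(g_i+\ell_i)(T_i)\ge c(\gamma)\sum_{i=1}^m g_i(T_i^*)+(1-e^{-1})\sum_{i=1}^m\ell_i(T_i^*).$$

*Proof.* Write $G=\sum_i g_i(T_i^*)$ and $L=\sum_i\ell_i(T_i^*)$. Define $a_0=b_0=0$, $a_j=pa_{j-1}+\gamma/k$ and $b_j=qb_{j-1}+1/k$. We claim that, for every pair $(g,\ell)$ as in the statement, $\mathrm{Greedy}(j;g,\ell)$ has value at least $a_jG+b_jL$.

This is clear for $j=0$. For $j\ge1$, the choice in Step 3 is at least as good as a random $v\in S^*$ with the sets $T_i^v$ of Lemma 1. The lemma and the induction hypothesis for $(pg,q\ell)$ therefore give

$$\begin{aligned}\sum_i(g_i+\ell_i)(T_i')&\ge\sum_i(pg_i+q\ell_i)(T_i)+\frac{\gamma G+L}k\\&\ge a_{j-1}\,pG+b_{j-1}\,qL+\frac{\gamma G+L}k=a_jG+b_jL.\end{aligned}$$

Finally, $b_k=1-q^k\ge1-e^{-1}$. Also $a_k=\gamma(1-p^k)/(k(1-p))\ge c(\gamma)$, since $k(1-p)\le\lambda$ and $p^k\le e^{-\lambda}$. ∎

We now return to Problem (2.1). For $0\le\theta\le1-\alpha$, set

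$$\ell_i(T)=\theta\sum_{v\in T}f_i(v),\qquad g_i=f_i-\ell_i.$$

Each $g_i$ is monotone, because $f_i(v|X)\ge(1-\alpha)f_i(v)$ for $v\notin X$.

**Theorem 2.** *If every $g_i$ is $\eta$-submodular, then Algorithm 1, run with $\eta$ in place of $\gamma$, returns a set $S$ with*

$$F(S)\ge\Big[(1-\theta\gamma)\,c(\eta)+\theta\gamma\,(1-e^{-1})\Big]\,OPT.$$

*In particular, taking $\theta=1-\alpha$ and $\eta=\gamma$, the guarantee (1.1) holds under (R).*

*Proof.* Take $S^*,T_1^*,\dots,T_m^*$ optimal. Then $G+L=OPT$, and $L\ge\theta\gamma\,OPT$ by $(*)$. Theorem 1 gives

$$F(S)\ge c(\eta)\,OPT+\big(1-e^{-1}-c(\eta)\big)L.$$

The coefficient of $L$ is positive because $c(\eta)\le1/2$, so we may substitute the bound on $L$. ∎

This completes the proof of the theorems of [5] under (R). The same argument also applies without it.

**Corollary 1.** *Without assuming (R), the following ratios are attained in polynomial time:*

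1. *the ratio in (1.1), if $\gamma=1$ or $\alpha=1$;*
2. *the ratio in Theorem 2, for any $0\le\theta<1-\alpha$ and $\eta=\gamma\,\dfrac{1-\alpha-\theta}{1-\alpha-\gamma\theta}$;*
3. *the ratio $(1-\alpha)\gamma(1-e^{-1})$.*

*Proof.* In the first case (R) holds, since either $g_i$ is submodular or $g_i=f_i$.

For the second, let $X\subseteq Y$ and $v\notin Y$. The curvature bound gives $g_i(v|X)\ge(1-\alpha-\theta)f_i(v)$. Since $f_i$ is $\gamma$-submodular,

$$\gamma g_i(v|Y)\le g_i(v|X)+(1-\gamma)\theta f_i(v)\le\frac{1-\alpha-\gamma\theta}{1-\alpha-\theta}\,g_i(v|X).$$

Thus $g_i$ is $\eta$-submodular.

For the third, take $\theta=1-\alpha$ and apply Theorem 1 to the pair $(0,\ell)$. Then use $f_i\ge\ell_i$ and $L\ge\theta\gamma\,OPT$. ∎

### 3.3 Why (R) Cannot Be Dropped

Nothing above depends on this subsection. For $\alpha=0$ and $\gamma<1$, the ratio in (1.1) equals

$$\gamma(1-e^{-1})+(1-\gamma)c(\gamma).$$

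We show that the second term cannot be achieved. The construction combines a coverage problem with a hidden-set function of the kind used by Svitkina and Fleischer [16] and, for supermodular maximization, by Bai and Bilmes [1].

Partition $V$ into $r$ blocks, and call a set independent if it has at most one element in each block. Each element carries a label, which is a subset of $\{1,\dots,m\}$. Let $V_i$ be the set of elements whose label contains $i$. For $H\subseteq V$ and an integer $d\ge1$, define

$$\begin{aligned}\varphi_H(X)&=\max\{0,\ |X\cap H|-d,\ |X|-r\},\\ f_i(T)&=|T\cap V_i|+(1/\gamma-1)\,\varphi_H(T\cap V_i).\end{aligned}$$

The function $|X|-\varphi_H(X)$ is the rank function of the laminar matroid $\{X:|X\cap H|\le d,\ |X|\le r\}$. Hence $\varphi_H$ has nondecreasing marginals in $\{0,1\}$. Each $f_i$ is therefore $\gamma$-submodular with curvature $0$.

**Example 1.** Take $\gamma=1/2$, $m=4$, $r=8$, $d=1$ and $k=16$. Each block has four elements, labelled $\{1,2\}$, $\{3,4\}$, $\{1,3\}$ and $\{2\}$. Let $H$ consist of the elements with the first two labels. Then $OPT=F(H)=4(8+7)=60$.

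Run Algorithm 1 with $\theta=1$, as in [5]. As long as $S$ avoids $H$, the residuals vanish on all candidate sets in Step 3. The gain of an element is then proportional to the number of indices it newly covers in its block.

With suitable tie-breaking, the algorithm takes the eight elements labelled $\{1,3\}$ and then the eight labelled $\{2\}$. So $F(S)=24$, whereas (1.1) promises more than $24.4$. The inequality of [5, Theorem 1] fails as well, since $G=28$ and $L=32$ make its right side greater than $25.3$.

To rule out other algorithms, we use a theorem of Dinur and Steurer [7, Corollary 1.5]: for every $\delta>0$, it is NP-hard to approximate set cover within $(1-\delta)\ln n$, where $n$ is the instance size. The passage from partial covers to set cover follows Feige [8].

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$ and $\varepsilon>0$. Unless P = NP, no deterministic polynomial-time oracle algorithm for Problem (2.1) with $\alpha=0$ has ratio $\gamma(1-e^{-1}+2\varepsilon)$.*

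*Proof.* Suppose there is such an algorithm. After decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer and $2\varepsilon\le e^{-1}$. Let $\mathcal A$ be a family of subsets of $\{1,\dots,m\}$ that contains a cover of size $\kappa$. We may assume $\kappa$ is known, by trying each value up to $|\mathcal A|$.

Put $d=m+|\mathcal A|+d_0$, $r=d/\varepsilon$ and $k=r\kappa$, where $d_0$ is a constant. For each $A\in\mathcal A$, place $4k$ elements labelled $A$ in every block. Run the algorithm with $H=\emptyset$, and let $S$ be its output. It makes polynomially many queries in $d$, hence fewer than $2^d-1$ if $d_0$ is large enough.

For the analysis only, fix a cover of size $\kappa$. Form $H$ by choosing, independently in each block and for each set of the cover, one uniformly random element with that label. Then $|H|=k$. If $|X|>2k$, then $|X|-r>k$, so $\varphi_H(X)=\varphi_\emptyset(X)$. If $|X|\le2k$, the same equality holds unless $|X\cap H|>d$, which has probability at most

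$$\binom{2k}{d+1}(4k)^{-(d+1)}\le2^{-d}.$$

By a union bound, some $H$ leaves all query answers unchanged and satisfies $|S\cap H|\le d$. The algorithm therefore also returns $S$ on this instance.

Suppose $S$ has $t_h\kappa$ elements in block $h$, and their labels miss a fraction $u_h$ of the indices. On the instance given by $H$,

$$F(S)=m\sum_{h=1}^r(1-u_h),\qquad OPT\ge F(H)\ge\frac{m(r-d)}\gamma=\frac{mr(1-\varepsilon)}\gamma.$$

Hence the average of $1-u_h$ is at least $(1-e^{-1}+2\varepsilon)(1-\varepsilon)\ge1-e^{-1}+\varepsilon$. The average of $t_h$ is at most $1$. So some block, which we can find from $S$, has values $u,t$ with $u+t/e\le2/e-\varepsilon$. Then $t\le2$, and the tangent inequality $(2-t)/e\le e^{-t}$ gives

$$u\le e^{-t}-\varepsilon\le e^{-t-\varepsilon}\le e^{-(1+\varepsilon/2)t}.$$

Keep the labels selected in this block, and repeat on the uncovered indices. Each repetition makes progress, since $u<1$. At least one index remains before the last repetition, so the earlier values of $t$ sum to at most $\ln m/(1+\varepsilon/2)$. In polynomial time we obtain a cover of size at most

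$$\kappa\Big(2+\frac{\ln m}{1+\varepsilon/2}\Big).$$

By [7], this implies P = NP. ∎

## 4 Conclusion

Once $\gamma$ is measured on the residuals, the ratio of [5] follows from one exchange lemma and an induction that rescales the two parts of the objective. If $\gamma$ is measured only on the original functions, that ratio is unattainable in general. At curvature zero, Corollary 1 and Theorem 3 show that the best deterministic polynomial-time ratio is $\gamma(1-e^{-1})$, unless P = NP. We do not determine the best ratio for positive curvature.
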